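# Sharp Wasserstein Bounds for Diffusion Probabilistic Models without Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein guarantees for diffusion probabilistic models (DPMs) usually require backward trajectories to contract, or pay a factor exponential in their rate of expansion. We show that the relevant condition is instead Talagrand's transport inequality for the data, which is necessary and sufficient for robustness to mean-square score errors. If it holds with constant $A$, the Euler sampler with step size $\delta$ in dimension $d$ has discretization error $\widetilde O\big(\sqrt{Ad\min(L,d)}\,\delta\big)$. Here $L$ is a scale-free one-sided Lipschitz constant of the score, and $L=\infty$ is allowed. For finite $L$ the bound is uniform in the time horizon. No regularity of the learned score is needed. We also prove a lower bound that matches in $A$, $d$, $L$ and $\delta$, up to logarithms.

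## 1. Introduction

DPMs [11, 16] learn the score of a noising process, and produce samples by simulating that process backward. The output carries three errors, which come from the initial distribution, the learned score and the time discretization.

Tang and Zhao [18] proposed to control these errors by designing the model so that backward trajectories contract. In the Wasserstein distance $W_2$, they showed that the score error is then not amplified over time. They also bounded the discretization error by $C\sqrt\delta$, with $C$ independent of the horizon, and asked for a sharp theory that includes the dimension. Later work reached the rate $\sqrt d\,\delta$ [2, 13, 17]. These proofs still compare trajectories. They therefore need log-concavity, or lose a factor $e^{\bar L}$, where $\bar L$ is a time-integrated one-sided Lipschitz constant. A single jump in the data density can make $\bar L$ infinite. This leaves a basic question:

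$$\textit{For which data is a DPM robust, and how large is its discretization error?}$$

Our answer to the first part is:

$$\textit{Robustness is equivalent to a \textbf{transport inequality} for the data.}$$

The idea is to steer the exact backward process toward the sampler with an extra drift. By Girsanov's theorem, steering costs relative entropy, and relative entropy is not amplified when trajectories separate. The transport inequality converts this cost into distance once, at the end. Local discretization errors have mean zero, so it is cheaper to correct them gradually, and this gives first order in $\delta$. Our contributions are as follows.

**Criterion**: The best constant for robustness to score errors equals the best constant $A$ in Talagrand's inequality (Proposition 1).

**Upper bounds**: Up to logarithms, Theorems 3 and 4 bound the sampling error by

$$\underbrace{\sqrt A\cdot(\text{prior mismatch})}_{\text{initialization error}}+\underbrace{\sqrt A\cdot(\text{score mismatch})}_{\text{score error}}+\underbrace{\sqrt{A\,d\min(L,d)}\cdot\delta}_{\text{discretization error}}.$$

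There is no exponential factor. To our knowledge, this is the first bound of order $\delta$ that assumes only a transport inequality.

**Lower bound**: The rate $\sqrt{AdL}\,\delta$ is attained by the DDPM sampler with exact scores, for every large $L\le d$ (Theorem 5). In particular, the rate $\sqrt{Ad}\,\delta$ is false in general.

**Literature review.** Gao, Nguyen and Zhu [7] treat strongly log-concave data. Bounds of order $\sqrt d\,\delta$ under relaxations of log-concavity appear in [2, 13, 17, 23]. Hiro [10] obtains the intrinsic dimension in place of $d$, with an exponential stability factor. The closest work is by Koike [13], who also links such bounds to transport inequalities, under hypotheses that make $\bar L$ finite. He further treats log-concave data with no transport inequality, a case not covered here.

In total variation, Li and Yan [15] prove the rate $d\delta$, and Jiao, Zhou and Li [12] prove $\sqrt d\min(L,\sqrt d)\,\delta$ for a high-probability version of $L$. The lower bounds in [12, 13] use Gaussian data and have order $\sqrt d\,\delta$. Random codebooks are used for query lower bounds in [5, 19, 21]. By [5, 19], a sampler that does not amplify score errors needs order $d$ queries. Our example also hides a codebook, but we compute a bias as a function of $\delta$, for data satisfying a transport inequality.

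Our steering argument adapts the shifted composition method of Altschuler and Chewi [1], which was applied to a randomized midpoint sampler in [22]. The martingale property of the score is used as in [4, 13]. Entropy bounds that are stable in time were obtained in [20] under a log-Sobolev inequality.

Section 2 fixes notation, Section 3 states the upper bounds, and Section 4 states the lower bound. Section 5 concludes. All proofs are in the Appendix.

## 2. Background

### 2.1. Forward and backward processes

Let $\mu$ be the data distribution on $\mathbb R^d$, with second moment $m_2<\infty$. Consider a forward SDE with linear drift $b\,x$ and diffusion coefficient $\sigma$. Divide it by $f=\exp\int b$ and use the clock $t=\int\sigma^2/f^2$. It becomes $X_t=X_0+W_t$, where $X_0\sim\mu$ and $W$ is a Brownian motion. We work in these coordinates. Thus $T$ is the largest noise variance, which corresponds to the horizon $\log(1+T)$ of the variance preserving (VP) model.

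Let $p_t$ be the law of $X_t$, and put $s_t=\nabla\log p_t$ and $H_t=\nabla s_t$. Tweedie's formulas read

$$t\,s_t(x)=\mathbb E[X_0\mid X_t=x]-x,\qquad t^2H_t(x)=\operatorname{Cov}(X_0\mid X_t=x)-tI.\tag{2.1}$$

The reversal $r\mapsto X_{T-r}$ is a diffusion with drift $s_{T-r}$ and unit noise. We identify random variables with their laws inside $W_2$ and $\mathrm{KL}$. The letters $C,c$ denote positive universal constants.

### 2.2. The sampler

Fix $T=t_0>\dots>t_N\ge0$, and put $h_k=t_k-t_{k+1}$ and $r_k=T-t_k$. Given measurable score estimates $\hat s_k$ and a Brownian motion $B$ independent of $\widehat X_0$, let

$$\widehat X_{k+1}=\widehat X_k+h_k\hat s_k(\widehat X_k)+(1+\rho_k)(B_{r_{k+1}}-B_{r_k}).\tag{2.2}$$

The choice $\rho_k=0$ is the Euler–Maruyama scheme. If $\beta_k=h_k/(1+t_k)$ and $1+\rho_k=\sqrt{1-\beta_k}$, then $\widehat X_k/\sqrt{1+t_k}$ is exactly the DDPM sampler of [11] with variances $\beta_k$. Define

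$$\eta^2=\mathrm{KL}(\widehat X_0\,|\,p_T),\qquad e_k=\hat s_k(\widehat X_k)-s_{t_k}(\widehat X_k),\qquad\varepsilon_k^2=\mathbb E|e_k|^2.$$

As in [7, 13, 18], score errors are measured along the sampler. For the priors $\mathcal N(0,TI)$ and $\mathcal N(0,(1+T)I)$, convexity of $\mathrm{KL}$ gives $\eta^2\le(m_2+d)/(2T)$.

## 3. Theory for DPMs under a transport inequality

We say that $\mu$ satisfies Talagrand's inequality $T_2(A)$ if

$$W_2^2(\nu,\mu)\le2A\,\mathrm{KL}(\nu\,|\,\mu)\quad\text{for all probability measures }\nu.$$

This follows from a log-Sobolev inequality with the same constant [8].

### 3.1. Sampling error in continuous time

The following consequence of Girsanov's theorem explains our choice of hypothesis.

**Proposition 1.** *The measure $\mu$ satisfies $T_2(A)$ if and only if*

$$W_2^2(\mu,\overline X_T)\le A\int_0^T\mathbb E\big|(\hat s_{T-r}-s_{T-r})(\overline X_r)\big|^2dr$$

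*for every $T$, every $\hat s$, and every solution of $d\overline X_r=\hat s_{T-r}(\overline X_r)dr+dB_r$ with $\overline X_0\sim p_T$.*

The proof is in Appendix A.

For comparison, the contraction condition of [18] requires $b\ge L_0\sigma^2$, where $L_0$ is a Lipschitz constant of the scores. This forces $T=\int\sigma^2/f^2\le1/(2L_0)$, however long the model runs. For $\mu=\mathcal N(m,I/L_0)$ and a centered prior, the output mean then misses $m$ by at least $2|m|/3$. Under $T_2(A)$ we may let $T\to\infty$, so that the initialization error vanishes.

### 3.2. Discretization error

**Assumption 2.** The following conditions hold for some $A>0$, $\kappa\in[0,A]$, $L\in[1,\infty]$ and $\delta\in(0,1)$.

1. $\mu$ satisfies $T_2(A)$.
2. $-I\preceq(t+\kappa)H_t(x)\preceq LI$ for all $t>0$ and all $x$.
3. $t_N\le A\le T$, $\ t_N+\kappa>0$, $\ h_k\le\delta(t_k+\kappa)$ and $|\rho_k|\le\delta$.
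4. $\eta$ and the $\varepsilon_k$ are finite.

By (2.1), condition (2) always holds with $\kappa=0$ and $L=\infty$. Condition (3) can be met with $N$ of order $\delta^{-1}\log\frac{T+\kappa}{t_N+\kappa}$. We bound the distance to $p_{t_N}$, and $W_2(\mu,p_{t_N})\le\sqrt{d\,t_N}$. When $\kappa>0$ one may take $t_N=0$.

**Theorem 3.** *Let Assumption 2 hold. Put $w(t)=(1+t/A)^{-1/2}$ and $\Lambda=1+\log\big(1+\frac A{t_N+\kappa}\big)$. If $L^3\Lambda\delta^2\le c$, then*

$$W_2(p_{t_N},\widehat X_N)\le C\sqrt A\,\Big[\eta+\Big(\sum_kh_kw(t_k)\varepsilon_k^2\Big)^{1/2}+\sqrt{dL\Lambda}\;\delta\Big].$$

The proof is in Appendices B and C.

The discretization term does not depend on $T$. The score term is also uniform in the horizon, in the sense of [18]. Indeed, an error of at most $\varepsilon$ in VP coordinates means $\varepsilon_k^2\le\varepsilon^2/(1+t_k)$, and then the sum is at most $\varepsilon^2(2+\log(1+A))$.

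In [13], $\bar L$ is the integral of a nondecreasing one-sided Lipschitz profile, and its finiteness gives $A\le e^{2\bar L}$ and $L\le1+\bar L$. On our grids, Theorem 3 thus recovers the rate $e^{\bar L}\sqrt d\,\delta$, up to logarithms and a power of $1+\bar L$.

It also applies when $\bar L=\infty$. Suppose that $\mu\propto e^{\varphi}\mathcal N(0,I)$, with $\varphi$ measurable and $0\le\varphi\le1$. The Holley–Stroock perturbation principle [3], applied to $\mu$ and to its posteriors, gives $A,L\le e$ with $\kappa=0$. The rate is then $\widetilde O(\sqrt d\,\delta)$, and the same holds for products of such measures.

The next theorem needs no regularity at all.

**Theorem 4.** *Let Assumption 2 hold with $\kappa=0$, where $L=\infty$ is allowed. Put $D=d+4\log(1/\delta)$ and $\Lambda_T=1+\log(T/t_N)$. If $D\min(L,D)\,\delta^2\le c$, then*

$$W_2(p_{t_N},\widehat X_N)\le C\sqrt A\,\Lambda_T\Big[\eta+\Big(\sum_kh_k\varepsilon_k^2\Big)^{1/2}+\sqrt{D\min(L,D)\Lambda_T}\;\delta\Big].$$

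The proof is in Appendix D. With accurate scores, $\widetilde O(\sqrt A\,d/\epsilon)$ steps therefore reach accuracy $\epsilon\le\sqrt A$ for every $\mu$ satisfying $T_2(A)$. This includes every $\sqrt A$-Lipschitz image of a standard Gaussian, even a singular one.

## 4. Sharpness of the bounds

Consider DDPM with exact scores and constant variances $\beta_k=\delta$:

$$1+t_k=(1-\delta)^{k-N},\qquad1+\rho_k=\sqrt{1-\delta},\qquad\widehat X_0\sim\mathcal N(0,(1+T)I).\tag{4.1}$$

**Theorem 5.** *Let $L$ be an integer with $C\le L\le d$. Let $\delta\le c/L$ and $T\ge\delta^{-2}$. There is a measure $\mu$ on $\mathbb R^d$ satisfying conditions (1) and (2) of Assumption 2, with this $L$, $\kappa=3/4$ and $A=CL$, for which the sampler (4.1) has*

$$W_2(\mu,\widehat X_N)\ge c\sqrt{AdL}\;\delta.$$

*If $L=d$, then also $\mathrm{TV}(\mu,\widehat X_N)\ge c\,d\,\delta$.*

The proof is in Appendix E. The grid (4.1) satisfies condition (3) with $4\delta/3$ in place of $\delta$, so Theorem 3 is sharp up to a factor $\sqrt{\log L}$.

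The example has the form $\mu'*\mathcal N(0,I/2)$, where $\mu'$ also satisfies $T_2(CL)$. We may view (4.1) as a sampler for $\mu'$ stopped at $t_N=1/2$. Taking $L=d$ shows that the rate $\sqrt A\,d\,\delta$ in Theorem 4 is sharp up to logarithms.

## 5. Conclusion

Talagrand's inequality characterizes the data for which backward sampling is robust to score errors. On this class, the worst-case discretization error is $\sqrt{Ad\min(L,d)}\,\delta$ up to logarithms.

Two questions remain. First, small score errors under the forward marginals do not by themselves give Wasserstein convergence [24], and it would be useful to know the weakest additional condition that does. Second, our lower bound concerns a fixed schedule. The adaptive samplers of [5, 19] may do better in $W_2$.

## Appendix

### A. Standard facts and proof of Proposition 1

For an adapted control $u$, consider

$$dY_r=\big(s_{T-r}(Y_r)+u_r\big)dr+dB_r.\tag{A.1}$$

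For $t>0$ the score is smooth with linear growth, so (A.1) can be solved pathwise. We use the following facts [3, 8, 14].

**(F1)** $\mathbb E_Q\Phi\le\mathrm{KL}(Q|P)+\log\mathbb E_Pe^\Phi$, and optimizing over bounded $\Phi$ recovers $\mathrm{KL}(Q|P)$.

**(F2)** On any time interval, the law of $Y$ has relative entropy at most $\frac12\mathbb E\int|u|^2$ with respect to the uncontrolled process with the same initial law.

**(F3)** $\mathcal N(m,tI)$ satisfies $T_2(t)$. The property $T_2(A)$ passes to products and to 1-Lipschitz images, and its constants add under convolution.

**(F4)** If $\mathbb Ee^{\theta\cdot\xi}\le e^{v|\theta|^2/2}$ for all $\theta\in\mathbb R^d$, then $\mathbb Ee^{|\xi|^2/(4v)}\le2^{d/2}$. This follows by taking $\theta$ Gaussian.

*Proof of Proposition 1.* Sufficiency follows from (F2). For necessity, let $\nu=g\mu$, with $g$ bounded above and away from zero. Put $g_t(x)=\mathbb E[g(X_0)\mid X_t=x]$ and $\hat s_t=s_t+\nabla\log g_t$. The path law of $\overline X$ has density $R_T=g(X_0)/g_T(X_T)$ with respect to the exact reversal. By Itô's formula, its integrated squared score error is $2\mathbb E[R_T\log R_T]$.

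As $T\to\infty$, we have $\mathbb E|g_T(X_T)-1|=2\,\mathrm{TV}(\nu*\mathcal N(0,TI),p_T)\to0$. By bounded convergence, the score error tends to $2\mathrm{KL}(\nu|\mu)$, and $\overline X_T\to\nu$ in total variation. Lower semicontinuity of $W_2$ gives the inequality for $\nu$. Truncating the density gives it for general $\nu$. ∎

### B. The steering lemma

Let $v_r=T-r+\kappa$. Along (A.1), write $S_r=s_{T-r}(Y_r)$ and $\mathsf H_r=H_{T-r}(Y_r)$. Since $\partial_ts_t=\frac12\Delta s_t+H_ts_t$, Itô's formula gives

$$dS_r=\mathsf H_r(dB_r+u_r\,dr).\tag{B.1}$$

Fix $\ell\ge1$ and a relatively open set $\mathcal G\subset[0,r_N]\times\mathbb R^d$ such that

$$|s_{T-r}(x)-s_{T-r}(y)|\le\frac\ell{v_r}|x-y|\qquad\text{for all }(r,y)\in\mathcal G,\ x\in\mathbb R^d.\tag{B.2}$$

Let $\tau$ be the first $r\le r_N$ with $(r,Y_r)\notin\mathcal G$, and set $\tau=\infty$ if there is none.

**Lemma 6.** *Assume conditions (3) and (4) of Assumption 2, and $\ell\delta\le c$. Let $w_r>0$ satisfy $0\le w_r'\le w_r/(2v_r)$. There is a control $u$ such that, with $Y_0=\widehat X_0$, the energy $K=\mathbb E\int_0^{r_N}w_r|u_r|^2dr$ is finite and*

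$$K+\frac{w_{r_N}}{v_{r_N}}\mathbb E\big[|\widehat X_N-Y_{r_N}|^2;\tau=\infty\big]\le C\sum_kh_kw_{r_k}\varepsilon_k^2+C\ell\delta^2\int_0^{r_N}w_r\Big(\frac d{v_r}+v_r\mathbb E\big[\|\mathsf H_r\|_F^2;r<\tau\big]\Big)dr.$$

*Proof.* Put $\lambda_k=4\ell/v_{r_k}$ and $a_k=\lambda_kh_k\le4\ell\delta$. On $I_k=[r_k,r_{k+1})$ set

$$u_r=\mathbf 1_{r<\tau}\big(\hat s_k(\widehat X_k)-S_{r_k}+\lambda_k(\widehat X_k-Y_{r_k})\big).$$

Define $E_0=0$ and $E_{k+1}=(1-a_k)E_k+M_k-R_k$, where

$$M_k=\int_{I_k}\big(\rho_kI-(r_{k+1}-r)\mathsf H_r\mathbf 1_{r<\tau}\big)dB_r,\qquad R_k=\int_{I_k}(r_{k+1}-r)\mathsf H_ru_r\,dr.$$

Subtracting (A.1) from (2.2) and using (B.1) shows that $E_k=\widehat X_k-Y_{r_k}$ on $\{r_k\le\tau\}$. By (B.2), $\|\mathsf H_r\|_{\rm op}\le\lambda_k$ for $r\in I_k$ with $r<\tau$. Moreover,

$$|u_r|\le|e_k|+2\lambda_k|E_k|\ \text{ on }I_k,\qquad|R_k|^2\le a_k^2h_k\int_{I_k}|u_r|^2dr.\tag{B.3}$$

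By induction, all these variables are square integrable.

The increment $M_k$ is orthogonal to $E_k$. Young's inequality with parameter $a_k/2$ therefore gives

$$\mathbb E|E_{k+1}|^2\le(1-a_k)\mathbb E|E_k|^2+2\mathbb E|M_k|^2+3a_kh_k\,\mathbb E\int_{I_k}|u_r|^2dr.$$

Multiply this by $\lambda_{k+1}w_{r_{k+1}}$, which is at most $(1-h_k/v_{r_k})^{-3/2}\lambda_kw_{r_k}\le(1+a_k/2)\lambda_kw_{r_k}$. Summing over $k$ yields

$$\lambda_Nw_{r_N}\mathbb E|E_N|^2+\frac12\sum_kh_kw_{r_k}\lambda_k^2\,\mathbb E|E_k|^2\le3\sum_k\lambda_kw_{r_k}\mathbb E|M_k|^2+C(\ell\delta)^2K.$$

By (B.3), $K\le C\sum_kh_kw_{r_k}(\varepsilon_k^2+\lambda_k^2\mathbb E|E_k|^2)$, so the last term can be absorbed. Finally, Itô's isometry gives

$$\mathbb E|M_k|^2\le2\delta^2\int_{I_k}\big(d+v_{r_k}^2\mathbb E[\|\mathsf H_r\|_F^2;r<\tau]\big)dr.\qquad∎$$

### C. Proof of Theorem 3

We first show that the backward process contracts entropy at large noise. Step 1 below combines the mixture decomposition used in [6] with the restricted log-Sobolev argument of [9].

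**Lemma 7.** *Let $\mu$ satisfy $T_2(A)$. Put $\mathcal K(t)=\mathrm{KL}(Y_{T-t}\,|\,p_t)$ and $a=\log_32>1/2$. Then*

$$\mathcal K(t)\le C\Big(\frac{A+t}{A+T}\Big)^a\mathcal K(T)+C\int_t^T\Big(\frac{A+t}{A+t'}\Big)^a\,\mathbb E|u_{T-t'}|^2dt'.$$

*Proof.* **Step 1.** Let $g$ be smooth, bounded above and bounded away from zero. We claim that for $t\ge2A$,

$$\operatorname{Ent}_{p_t}(g)\le\frac{t+16A}2\,\mathcal I,\qquad\mathcal I=\int\frac{|\nabla g|^2}g\,dp_t.\tag{C.1}$$

Normalize $\int g\,dp_t=1$, and let $G=g*\mathcal N(0,tI)$. The Gaussian log-Sobolev inequality gives $\operatorname{Ent}_{p_t}(g)\le\frac t2\mathcal I+\mathcal E$, where $\mathcal E=\mathrm{KL}(G\mu|\mu)$. We have $\nabla^2\log G\succeq-I/t$. By Cauchy–Schwarz, $\int|\nabla G|^2/G\,d\mu\le\mathcal I$.

Let $(X',X)$ be an optimal coupling of $G\mu$ and $\mu$. Since $\mathbb E\log G(X)\le0$,

$$\mathcal E\le\mathbb E[\log G(X')-\log G(X)]\le\sqrt{\mathcal I}\,W_2(G\mu,\mu)+\frac{W_2^2(G\mu,\mu)}{2t}\le\sqrt{2A\mathcal I\mathcal E}+\frac{\mathcal E}2.$$

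Hence $\mathcal E\le8A\mathcal I$, which proves (C.1).

**Step 2.** Let $2A\le t_-<t_+\le T$ with $t_++16A=3(t_-+16A)$. For bounded $\phi$, put

$$g_t(x)=\mathbb E\big[e^{\phi(X_{t_-})/2}\mid X_t=x\big],\qquad q(t)=1+\frac{t+16A}{t_-+16A}.$$

Gross's hypercontractivity computation, together with (C.1) and $q'(t+16A)=q-1$, gives

$$\frac d{dt}\log\|g_t\|_{L^q(p_t)}=\frac1{\int g_t^q\,dp_t}\Big(\frac{q'}{q^2}\operatorname{Ent}_{p_t}(g_t^q)-\frac{q-1}2\int g_t^{q-2}|\nabla g_t|^2dp_t\Big)\le0.$$

Thus $\frac12\log\int g_{t_+}^4dp_{t_+}\le\log\int e^\phi dp_{t_-}$. Put $J=\int_{t_-}^{t_+}\mathbb E|u_{T-t}|^2dt$. By (F1) and (F2),

$$\mathbb E\phi(Y_{T-t_-})\le\tfrac12\mathbb E\log g_{t_+}^4(Y_{T-t_+})+J\le\tfrac12\mathcal K(t_+)+\log\int e^\phi dp_{t_-}+J.$$

Therefore $\mathcal K(t_-)\le\frac12\mathcal K(t_+)+J$. Iterate this, starting from $\max(t,2A)$. On the at most two leftover intervals, use $\mathcal K(t_-)\le\mathcal K(t_+)+J$, which follows from (F2). ∎

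*Proof of Theorem 3.* We may assume $t_N>0$, since the case $t_N=0$ follows by shortening the last step and taking a limit. Apply Lemma 6 with $\ell=L$, $w_r=w(T-r)$ and $\mathcal G$ the whole space, so that $\tau=\infty$.

Multiply the bound of Lemma 7 by $w(t)$. Since $a>1/2$, and splitting the integral below at $t=A$, we get

$$\sup_{t_N\le t\le T}w(t)\mathcal K(t)\le C(\eta^2+K),\qquad\int_{t_N}^T\frac{w(t)\mathcal K(t)}{t+\kappa}dt\le C\Lambda(\eta^2+K).\tag{C.2}$$

Likewise, $\int_0^{r_N}w_r/v_r\,dr\le C\Lambda$.

The lower bound on $H_t$ gives $p_t(x+\theta)\ge p_t(x)\exp\big(\theta\cdot s_t(x)-\frac{|\theta|^2}{2(t+\kappa)}\big)$. Integrate in $x$, and apply (F4) and then (F1). This gives

$$v_r\mathbb E|S_r|^2\le4\mathcal K(T-r)+2d.\tag{C.3}$$

Now apply Itô's formula to $w_rv_r|S_r|^2$, using (B.1). We have $(wv)'\ge-w$ and $2v|S\cdot\mathsf Hu|\le|S|^2+L^2|u|^2$. Hence, by (C.2) and (C.3),

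$$\int_0^{r_N}w_rv_r\mathbb E\|\mathsf H_r\|_F^2dr\le w_{r_N}v_{r_N}\mathbb E|S_{r_N}|^2+2\int_0^{r_N}w_r\mathbb E|S_r|^2dr+L^2K\le C\Lambda(d+\eta^2+K)+L^2K.$$

Insert this into Lemma 6. The terms in $K$ are absorbed because $L^3\Lambda\delta^2\le c$. Since $w_{r_N}\ge1/\sqrt2$ and $v_{r_N}\le2A$, we obtain

$$K+A^{-1}\mathbb E|\widehat X_N-Y_{r_N}|^2\le C\Big(\eta^2+\sum_kh_kw(t_k)\varepsilon_k^2+dL\Lambda\delta^2\Big).$$

By (F3), $p_{t_N}$ satisfies $T_2(2A)$. So (C.2) gives $W_2^2(Y_{r_N},p_{t_N})\le CA(\eta^2+K)$, and the triangle inequality finishes the proof. ∎

### D. Proof of Theorem 4

Define the continuous function $F(t,y)=\mathbb E\big[e^{|W_t|^2/(8t)}\mid X_t=y\big]$.

**Lemma 8.** *If $F(t,y)\le e^D$, then $t|s_t(y)|^2\le8D$, and $|s_t(x)-s_t(y)|\le128D|x-y|/t$ for all $x$.*

*Proof.* Let $Z=(y-X_0)/\sqrt t$, and let $\langle\cdot\rangle_\theta$ denote the posterior expectation given $X_t=y+\sqrt t\,\theta$. This is the tilt of $\langle\cdot\rangle_0$ by $e^{-\theta\cdot Z}$. Jensen's inequality gives $\langle|Z|^2\rangle_0\le8D$, which proves the first claim. It also gives $\langle e^{-\theta\cdot Z}\rangle_0\ge e^{-|\theta|\sqrt{8D}}$. Since $|\theta\cdot Z|\le|Z|^2/16+4|\theta|^2$,

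$$\langle|Z|^2\rangle_\theta\le16\log\big\langle e^{|Z|^2/16}\big\rangle_\theta\le16\big(D+4|\theta|^2+|\theta|\sqrt{8D}\big)\le128\max(D,|\theta|^2).$$

By (2.1), $\|tH_t(y+\sqrt t\,\theta)\|_{\rm op}\le128D$ on the ball $|\theta|\le\sqrt D$. Outside this ball,

$$\sqrt t\,|s_t(y+\sqrt t\,\theta)-s_t(y)|=|\theta+\langle Z\rangle_\theta-\langle Z\rangle_0|\le16|\theta|.\qquad∎$$

*Proof of Theorem 4.* By translation, assume that $\mu$ is centered. Apply Lemma 6 with $w=1$, $\ell=\min(L,128D)$ and $\mathcal G=\{(r,y):F(T-r,y)<e^D\}$. Let $Q$ be the path law of $Y$, and let $P$ be that of the exact reversal. Put

$$\mathcal B=\{\tau<\infty\},\qquad\Theta=\eta^2+\sum_kh_k\varepsilon_k^2+D\ell\Lambda_T\delta^2.$$

**Step 1: the energy.** Before $\tau$ we have $v|S|^2\le8D$, so $2v|S\cdot\mathsf Hu|\le\frac12v\|\mathsf H\|_F^2+16D|u|^2$. Itô's formula for $v|S|^2$ gives

$$\mathbb E\int_0^{\tau\wedge r_N}v_r\|\mathsf H_r\|_F^2dr\le CD(\Lambda_T+K).$$

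Since $D\ell\delta^2$ is small, Lemma 6 yields $K\le C\Theta$. Together with (F2) and (F3), it gives

$$\mathrm{KL}(Q|P)\le C\Theta,\qquad W_2^2(Y_{r_N},p_{t_N})+\mathbb E\big[|\widehat X_N-Y_{r_N}|^2;\mathcal B^c\big]\le CA\Theta.\tag{D.1}$$

It remains to show that $\mathbb E[|\widehat X_N|^2+|Y_{r_N}|^2;\mathcal B]\le CA\Lambda_T^2\Theta$.

**Step 2: the exceptional event.** Let $\Phi=\sup_{t_N\le t\le T}e^{|W_t|^2/(8t)}$. Doob's $L^2$ inequality on each interval $[t,2t]$ gives $\mathbb E\Phi\le C\Lambda_T2^{d/2}$. The backward martingale $\mathbb E[\Phi\mid X_{t'},\,t'\ge t]$ dominates $F(t,X_t)$. Hence $P(\mathcal B)\le C\Lambda_T2^{d/2}e^{-D}$. Applying (F1) to $\frac D2\mathbf 1_{\mathcal B}$ gives

$$D\,Q(\mathcal B)\le2\mathrm{KL}(Q|P)+C\Lambda_T\delta^2\le C\Theta.$$

For any variable $\zeta$ we have $\zeta\mathbf 1_{\mathcal B}\le2D\mathbf 1_{\mathcal B}+(\zeta-2D)_+$. Consequently,

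$$\mathbb E[\zeta;\mathcal B]\le C\Theta\quad\text{whenever }\ \mathbb Ee^\zeta\le e^D.\tag{D.2}$$

By (F1) and (D.1), the same bound holds if $\zeta$ is a function of $Y$ with $\mathbb E_Pe^\zeta\le e^D$.

By $T_2(A)$, a measure $\nu$ with mean $m$ satisfies $|m|^2\le2A\,\mathrm{KL}(\nu|\mu)$. By duality, $\int e^{\theta\cdot x}d\mu\le e^{A|\theta|^2/2}$. So by (F4), the bound (D.2) applies to $|Y_{r_N}|^2/(8A)$ and to $|\widehat X_0|^2/(4T+4A)$.

**Step 3: a pathwise bound for the sampler.** The Gibbs variational formula gives

$$U_t(x):=-2t\log\int e^{-|x-z|^2/(2t)}\mu(dz)=\min_\nu\Big\{\int|x-z|^2\nu(dz)+2t\,\mathrm{KL}(\nu|\mu)\Big\}.$$

The minimizer is the posterior, whose mean is $x+ts_t(x)$. The bound on $|m|$ above, and the choice $\nu=\mu$, show that

$$\frac t{t+A}|x|^2\le U_t(x)\le|x|^2+Ad.$$

Write $U_k=U_{t_k}(\widehat X_k)$, $\sigma_k=s_{t_k}(\widehat X_k)$ and $\omega_k=t_k+2A$. Let $\nu_k$ be the minimizer for $U_k$, and let $J_k=\mathrm{KL}(\nu_k|\mu)$. By $T_2(A)$, $\operatorname{tr}\operatorname{Cov}(\nu_k)\le2Ad+4AJ_k$. Therefore

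$$U_k\le t_k^2|\sigma_k|^2+2\omega_kJ_k+2Ad.$$

Let $\xi_k$ be the noise term in (2.2), and put $\Delta_k=h_k(\sigma_k+e_k)+\xi_k$. Using $\nu_k$ as a competitor at the next step gives

$$U_{k+1}\le U_k-2t_k\sigma_k\cdot\Delta_k+|\Delta_k|^2-2h_kJ_k.$$

Eliminate $J_k$ between these two inequalities. For $\delta\le1/12$, Young's inequality gives

$$U_{k+1}\le\frac{\omega_{k+1}}{\omega_k}U_k-\tfrac12t_kh_k|\sigma_k|^2-2t_k\sigma_k\cdot\xi_k+5t_kh_k|e_k|^2+3|\xi_k|^2+h_kd.$$

Put $c_k=t_k/\omega_{k+1}\le2$. Dividing by $\omega_{k+1}$ and summing gives, for every $n\le N$,

$$\frac{U_n}{\omega_n}+\frac14\sum_{k<n}c_kh_k|\sigma_k|^2\le\Gamma:=\frac{U_0}{\omega_0}+\zeta_1+3\zeta_2+10\sum_kh_k|e_k|^2+2d\Lambda_T,$$

where

$$\zeta_1=\max_{0\le n\le N}\sum_{k<n}c_k\big(-2\sigma_k\cdot\xi_k-\tfrac14h_k|\sigma_k|^2\big),\qquad\zeta_2=\sum_k\frac{|\xi_k|^2}{\omega_{k+1}}.$$

Let $j$ be the first index with $t_j\le A$. Then $t_j\ge A/2$, so $|\widehat X_j|^2\le9A\Gamma$. For $k\ge j$ we have $c_k\ge t_k/(3A)$. By Cauchy–Schwarz,

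$$\Big|\sum_{k\ge j}h_k\sigma_k\Big|^2\le12A\Lambda_T\Gamma,\qquad\Big|\sum_{k\ge j}h_ke_k\Big|^2\le A\Gamma.$$

With $\zeta_3=|\sum_{k\ge j}\xi_k|^2/A$, we conclude that $|\widehat X_N|^2\le CA\Lambda_T(\Gamma+\zeta_3)$.

**Step 4.** The exponential supermartingale inequality gives $\mathbb P(\zeta_1>y)\le e^{-y/64}$, so (D.2) applies to $\zeta_1/128$. By Jensen's inequality and (F4), it also applies to $\zeta_2/(32\Lambda_T)$ and to $\zeta_3/16$. Hence $\mathbb E[\Gamma+\zeta_3;\mathcal B]\le C\Lambda_T\Theta$, which completes the proof. ∎

### E. Proof of Theorem 5

We treat $L=d$ first. Throughout, $d$ is large, $d\delta\le c$, and $o(1)$ refers to $d\to\infty$.

Put $\gamma=\mathcal N(0,I)$, $n=\lfloor d/10^4\rfloor$ and $M=81^n\le e^{d/2000}$. Fix a small constant $\omega\le1/4$, to be chosen in Step 5. The constants $C$ in Steps 1–5 do not depend on $\omega$. For $x_1,\dots,x_M\in\mathbb R^d$ and $\lambda\in[1/2,1]$, define

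$$\mu_\lambda=\frac9{10}\gamma+\frac1{10M}\sum_{j=1}^M\int_0^1\mathcal N\big(\alpha x_j,(1-\alpha^2)I\big)dz,\qquad\alpha=\alpha(z)=\frac{\sqrt\lambda}2\min(1,z/\omega).$$

We will choose the $x_j$ with $d/2\le|x_j|^2\le2d$. The plan is to show that the sampler gives too much weight to the component $\gamma$.

**Step 1: the drift.** Let $P_0$ be Wiener measure on $[0,1]$, with coordinate process $W$. Put

$$Z(r,y)=\mathbb E_0\Big[\frac{d\mu_\lambda}{d\gamma}(W_1)\,\Big|\,W_r=y\Big]\ge\frac9{10},\qquad b=\nabla\log Z.$$

The function $Z$ is the corresponding mixture of the functions

$$\psi_{x,\alpha}(r,y)=(1-r\alpha^2)^{-d/2}\exp\Big(\frac{|x|^2}2-\frac{|x-\alpha y|^2}{2(1-r\alpha^2)}\Big),$$

where $\gamma$ corresponds to $\alpha=0$. Since $\alpha\le1/2$, each component satisfies $|\nabla\log\psi|^2\le\frac23(1.15d-\log\psi)$.

Let $\langle\cdot\rangle$ be the average over components, with the mixture weights multiplied by $\psi/Z$. Then $\langle-\log\psi\rangle\le\log\langle1/\psi\rangle\le\log\frac{10}9$, so $\langle|\nabla\log\psi|^2\rangle\le d$. Moreover, $b=\langle\nabla\log\psi\rangle$ and $\nabla b=\operatorname{Cov}(\nabla\log\psi)-\langle\alpha^2/(1-r\alpha^2)\rangle I$. Thus

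$$|b|^2\le d,\qquad-\tfrac13I\preceq\nabla b\preceq dI.\tag{E.1}$$

With $r=1/(1+t)$ we have $s_t(x)=-rx+r\,b(r,rx)$. This gives the upper bound in condition (2). The lower bound holds because every component has variance at least $3/4$.

In this appendix, set $r_k=1/(1+t_k)=(1-\delta)^{N-k}$, so that $r_0\le\delta^2$. As observed in [13], the variables $y_k=r_k\widehat X_k$ satisfy

$$y_{k+1}=y_k+(r_{k+1}-r_k)\,b(r_k,y_k)+\mathcal N\big(0,(r_{k+1}-r_k)I\big),\qquad y_0\sim\mathcal N(0,r_0I).$$

Write $b_r=b(r,W_r)$. Let $\bar b_r=b_{r_k}$ on $[r_k,r_{k+1})$, and let $\bar b_r=0$ on $[0,r_0)$. Let $P$ and $Q$ be the laws under which $W$ has drift $b$ and $\bar b$, respectively. Then $dP/dP_0=Z(1,W_1)$. The endpoint $W_1$ has law $\mu_\lambda$ under $P$, and the law of $\widehat X_N$ under $Q$.

**Step 2: choice of the $x_j$.** Let $m(y)=\max_jy\cdot x_j/d$. Let $\chi(y)$ equal $1$ for $m\le1/20$, equal $0$ for $m\ge1/10$, and be affine in $m$ in between. Then $\chi$ is $C/\sqrt d$-Lipschitz. For a component with $z\ge\omega$, the variable $y\cdot x_j/d$ has mean above $1/6$ and variance at most $2/d$. Hence

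$$\gamma(\chi<1)\le Me^{-d/1600}=o(1),\qquad\mu_\lambda(\chi=0)\ge\frac{1-\omega}{10}-o(1).\tag{E.2}$$

For $\lambda=1$, put $G(r)=\mathbb E_0|b_r|^2$. Write $G=G^-+G^+$, where $G^+$ collects the Hermite components of $b(r,\cdot)$ of degree at least $n$ in $L^2(\mathcal N(0,rI))$. By Brownian scaling, the corresponding quantities for general $\lambda$ are $\lambda G(\lambda r)$ and $\lambda G^\pm(\lambda r)$.

Itô's formula gives $\int_0^\lambda G=2\mathrm{KL}(\gamma|\mu_\lambda)$. Relative entropy dominates the squared Hellinger distance. So (E.2) and $Z\ge9/10$ give

$$\frac1{10}\le\int_0^{1/2}G\le\int_0^1G\le2\log\frac{10}9.\tag{E.3}$$

We claim that the $x_j$ can be chosen so that

$$\int_\delta^{1/2}G^+\ge\frac1{20}.\tag{E.4}$$

Draw the $x_j$ independently from $\gamma$, and write $\mathbb E_x$ for this average. Put $F=\log Z$ and $\bar F=\mathbb E_xF$. The argument for (E.1) gives $|b|^2\le C(d+\max_j|x_j|^2)$, which justifies exchanging the integrals below. Since $\mathbb E_x\psi_{x,\alpha}=1$, we have $\log\frac9{10}\le\bar F\le0$. Under $P_0$, the process $\bar F(r,W_r)$ is nonpositive and has nonpositive drift. Itô's formula for its square gives

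$$\int_0^1\mathbb E_0|\nabla\bar F|^2dr\le\log^2\tfrac{10}9<0.0112.$$

Fix $r$, and let $\Pi$ be the projection onto polynomials of degree at most $n$ in $L^2(\mathcal N(0,rI))$. Gaussian hypercontractivity gives $\|\Pi f\|_2\le3^{n/2}\|f\|_{4/3}$. Let $F^{(j)}$ be $F$ with the $j$-th summand of $Z$ removed. Then $0\le F-F^{(j)}\le\log(1+\psi_j/M)$, where $\psi_j=\int_0^1\psi_{x_j,\alpha}\,dz$ has $P_0$-mean one. Since $\log^{4/3}(1+u)\le u$, we get $\|F-F^{(j)}\|_{4/3}\le M^{-3/4}$. The Efron–Stein inequality, applied to each Hermite coefficient, yields

$$\mathbb E_x\|\nabla\Pi(F-\bar F)\|_2^2\le\frac nr\sum_j\mathbb E_x\|\Pi(F-F^{(j)})\|_2^2\le\frac nr3^nM^{-1/2}=\frac nr3^{-n}.$$

Now $G^-=\|\nabla\Pi F\|_2^2$, so $\mathbb E_x\int_{d^{-2}}^1G^-\le0.012$ for large $d$. The constraints on $|x_j|$ fail with probability at most $2Me^{-d/11}=o(1)$. Some choice therefore meets these constraints and has $\int_{d^{-2}}^1G^-\le0.04$. By (E.1), the interval $[0,\max(\delta,d^{-2})]$ contributes at most $0.01$ to $\int G$. So (E.4) follows from (E.3).

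**Step 3: expansion of the bias.** Under $P$, the process $\widetilde W=W-\int b\,dr$ is a Brownian motion, and $b_r$ is a martingale bounded by $\sqrt d$. Put

$$\Delta=b-\bar b,\qquad\Xi=\int_0^1|\Delta_r|^2dr,\qquad V=\log\frac{dQ}{dP}=-\int_0^1\Delta_r\cdot d\widetilde W_r-\frac\Xi2.$$

We have $\mathbb E_P[\int_r^1|\Delta|^2\mid\mathcal F_r]\le5d\delta$. Indeed, the current grid interval contributes at most $4d\delta$. The later intervals contribute at most $d\delta$, by orthogonality of martingale increments. Iterating this bound (Khasminskii's lemma) gives $\mathbb E_P\Xi^m\le m!(5d\delta)^m$.

The Burkholder inequality now gives $\|V\|_{L^6(P)}\le C\sqrt{d\delta}$. By Cauchy–Schwarz, $\mathbb E_Pe^{2V}\le(\mathbb E_Pe^{6\Xi})^{1/2}\le C$. Hence, for $|f|\le2$,

$$\mathcal D(f):=\mathbb E_Qf(W_1)-\mathbb E_Pf(W_1)=\mathbb E_P\big[f(W_1)(V+\tfrac12V^2)\big]+O\big((d\delta)^{3/2}\big).\tag{E.5}$$

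Take $\phi=d\gamma/d\mu_\lambda\le10/9$. For $f=\phi$, the main term in (E.5) is $\mathbb E_0[V+V^2/2]$. Write

$$V=-\int\Delta\cdot dW+R,\qquad R=\frac12\int\big(|b|^2-|\bar b|^2\big)dr=\int\bar b\cdot\Delta\,dr+\frac\Xi2.$$

Under $P$, the integral $\int\bar b\cdot\Delta\,dr$ is a sum of martingale differences. Its second moment is at most $d\delta^2\sum_k\mathbb E_P|b_{r_{k+1}}-b_{r_k}|^2\le(d\delta)^2$. Since $P_0\le\frac{10}9P$, it follows that $\mathbb E_0R^2\le C(d\delta)^2$. Therefore

$$\mathcal D(\phi)\ge\mathbb E_0R+\tfrac14\mathbb E_0\Xi-C(d\delta)^{3/2}.\tag{E.6}$$

We also need an upper bound for Lipschitz $f$ with $|f|\le2$. With norms taken in $L^2(\mu_\lambda)$,

$$|\mathcal D(f)|\le C\big(d\delta\|f\|+\sqrt d\,\delta\|\nabla f\|+(d\delta)^{3/2}\big).\tag{E.7}$$

By mollification, assume that $f$ is smooth. Let $\mathsf u(r,y)=\mathbb E_P[f(W_1)\mid W_r=y]$ and $q_r=\nabla\mathsf u(r,W_r)$. Then

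$$\mathbb E_P\int|q|^2\le\|f\|^2,\qquad dq=\nabla^2\mathsf u\,d\widetilde W-(\nabla b)\,q\,dr.$$

Itô's formula for $|q|^2$ and (E.1) give $\mathbb E_P\int\|\nabla^2\mathsf u\|_F^2\le\|\nabla f\|^2+2d\|f\|^2$. Consequently,

$$\sum_k\int_{r_k}^{r_{k+1}}\mathbb E_P|q_r-q_{r_k}|^2dr\le C\delta\big(\|\nabla f\|^2+d\|f\|^2\big).$$

The main term in (E.5) equals $-\mathbb E_P\int q\cdot\Delta\,dr+O(d\delta\|f\|)$. The interval $[0,r_0]$ contributes at most $\sqrt d\,\delta\|f\|$. On every other interval $\Delta_r$ is conditionally centered, so $q_r$ may be replaced by $q_r-q_{r_k}$. Cauchy–Schwarz and $\mathbb E_P\Xi\le5d\delta$ now prove (E.7).

**Step 4: averaging over $\lambda$.** Put $\delta'=-\log(1-\delta)\ge\delta$. Let $\lambda=e^{-U}$, where $U$ is uniform on $[0,U_0]$ and $U_0\in[1/2,\log2]$ is a multiple of $\delta'$. With $g(z)=e^{-z}G(e^{-z})$, we have

$$2\mathbb E_0R=\int_U^\infty g-\frac\delta{1-\delta}\sum_{i=1}^Ng(U+i\delta').$$

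Condition on $U\in[j\delta',(j+1)\delta']$. The first term is at least $\int_{(j+1)\delta'}^\infty g$, and the mean of the subtracted term is at most $(1-\delta)^{-1}\int_{(j+1)\delta'}^\infty g$. By (E.3),

$$\mathbb E_U\mathbb E_0R\ge-\delta.$$

Under $P_0$, conditioning on $\mathcal F_{r_k}$ multiplies the squared norm of a degree-$m$ Hermite component at time $r$ by $(r_k/r)^m$. Thus, for $r\in[r_k,r_{k+1})$,

$$\mathbb E_0|\Delta_r|^2\ge\mathbb E_0\big|b_r-\mathbb E_0[b_r\mid\mathcal F_{r_k}]\big|^2\ge\big(1-(r_k/r)^n\big)\lambda G^+(\lambda r).$$

The factor $1-(r_k/r)^n$ is at least $n\delta/4$ when $\log(r/r_k)\ge\delta'/2$. For each fixed value of $\lambda r$ in $[\delta,1/2]$, this event has probability $1/2$ over $U$. By (E.4), $\mathbb E_U\mathbb E_0\Xi\ge n\delta/160$. So (E.6) gives

$$\mathbb E_U\mathcal D(\phi)\ge\frac{n\delta}{640}-\delta-C(d\delta)^{3/2}.\tag{E.8}$$

**Step 5: a Lipschitz test function.** Let $f=\phi-\frac{10}9\chi$. By (E.2), for large $d$,

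$$\|f\|^2=\int\phi\,d\gamma-\frac{20}9\int\chi\,d\gamma+\frac{100}{81}\int\chi^2d\mu_\lambda\le\frac{10\,\omega}{81}+o(1)\le\omega.$$

Also $\|\nabla\phi\|^2=\mathbb E_0[\phi(W_1)|b_1|^2]\le\frac{10}9g(U)$, so $\mathbb E_U\|\nabla f\|\le C$ by (E.3). Combining (E.7) and (E.8) gives

$$\frac{10}9\mathbb E_U\mathcal D(\chi)\ge d\delta\Big(\frac n{640d}-C\sqrt\omega-C\sqrt{d\delta}-\frac C{\sqrt d}\Big).$$

Fix $\omega$ small, and then take $d$ large and $d\delta$ small. For some $\lambda$ we obtain $\mathcal D(\chi)\ge cd\delta$. Since $0\le\chi\le1$ and $\chi$ is $C/\sqrt d$-Lipschitz,

$$\mathrm{TV}(\mu_\lambda,\widehat X_N)\ge c\,d\delta,\qquad W_2(\mu_\lambda,\widehat X_N)\ge c\,d^{3/2}\delta.\tag{E.9}$$

**Step 6: the transport inequality.** Index the components by $M$ unit segments glued at a point $o$, with the path metric. Then $\mu_\lambda=\pi\mathsf K$. Here $\pi$ has mass $9/10$ at $o$ and is uniform elsewhere, and $\mathsf K$ assigns to each index its Gaussian. The map $\mathsf K$ is $\sqrt d/\omega$-Lipschitz for $W_2$.

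We first show that $\pi$ satisfies $T_2(C)$. Let $\pi'\ll\pi$, and let $a_j'$ and $a_j$ be the masses that $\pi'$ and $\pi$ give to segment $j$. The uniform law on $[0,1]$ satisfies $T_2(1)$ by (F3). So making $\pi'$ uniform on each segment costs at most $2\mathrm{KL}(\pi'|\pi)$ in $W_2^2$.

Next put $\epsilon_j=|a_j-a_j'|/\max(a_j,a_j')$. On segment $j$, match position $1-u/a_j'$ with position $1-u/a_j$, for $0<u<\min(a_j,a_j')$. These points are within $\epsilon_j$ of each other. The unmatched mass $|a_j-a_j'|$ lies within $\epsilon_j$ of $o$, and we match all remaining mass through $o$. The total cost is at most

$$2\sum_j\max(a_j,a_j')\,\epsilon_j^2\le8\sum_j\Big(\sqrt{a_j}-\sqrt{a_j'}\Big)^2\le8\,\mathrm{KL}(\pi'|\pi).$$

Now let $\nu\ll\mu_\lambda$. Lift $\nu$ to a law on pairs (index, point) by using the density $d\nu/d\mu_\lambda$, and let $\pi'$ be the law of the index. The chain rule gives $\mathrm{KL}(\pi'|\pi)\le\mathrm{KL}(\nu|\mu_\lambda)$. Together with $T_2(1)$ for each Gaussian, it also gives $W_2^2(\nu,\pi'\mathsf K)\le2\mathrm{KL}(\nu|\mu_\lambda)$. Finally,

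$$W_2^2(\pi'\mathsf K,\pi\mathsf K)\le Cd\,\omega^{-2}\,\mathrm{KL}(\pi'|\pi).$$

Since $\omega$ is a universal constant, $\mu_\lambda$ satisfies $T_2(Cd)$. The same proof works when all variances are reduced by $1/2$, as claimed in Section 4. With (E.9), this settles the case $L=d$.

**Step 7: general $L$.** Take the product of $\lfloor d/L\rfloor$ copies of the example in dimension $L$, and make the remaining coordinates standard Gaussian. Conditions (1) and (2) pass to the product, with $A=CL$. The sampler acts separately on the blocks, so (E.9) gives

$$W_2^2(\mu,\widehat X_N)\ge c\lfloor d/L\rfloor L^3\delta^2\ge c'AdL\,\delta^2.\qquad∎$$
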